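# Accuracy of the weighted bootstrap of means under two-stage sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Samples with sizes of order $K^\alpha$, $0<\alpha<1/2$, are taken in $K$ random populations, which are then resampled with probabilities proportional to these sizes. The main theorem of Pons (2007) gives this bootstrap the accuracy $K^{-1/2-2\alpha}$. We show that both parts of that theorem are false for every $\alpha$, and we prove corrected versions with the best possible exponents: $1/2$ under a third moment, and $1/2+\alpha$ for continuous populations with a sixth moment. The Edgeworth expansion of the studentized mean is obtained by a short one-dimensional argument.

## Contents

1. Introduction
2. Empirical means of the sampled populations
3. Bootstrap approximation
4. Discussion

## 1. Introduction

For independent and identically distributed observations, the bootstrap of a standardized mean has an error of the Berry-Esseen order, and a smaller error if the distribution is not lattice [16]. Studentized means, stratified samples and unequal distributions were treated in [2, 4, 5, 14]. Pons [15] considered $K$ random populations with sub-samples of order $K^\alpha$ and a weighted resampling of the populations. The main result there, Proposition 3.5, states that the bootstrap error is $O(K^{-1/2-2\alpha})$ for the normalized mean when $E|X|^3<\infty$. It also states that the error is $o(K^{-1/2-2\alpha})$ for the studentized mean when $E|X|^{6+\delta}<\infty$ and the populations are continuous.

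That result cannot be proved at its stated strength, because it is false. We establish the following instead.

R1 Under a third moment, the error for the normalized mean is $O(K^{-1/2})$, with an explicit constant (Proposition 3.1).

R2 Under a sixth moment and for continuous populations, both errors are $O(K^{-1/2-\alpha})$. They are $o(K^{-1/2-\alpha})$ if the sizes are asymptotically equal (Proposition 3.3).

R3 Neither exponent can be increased, for any $\alpha$ (Proposition 3.4).

The variance estimators printed in [15] also need corrections, which are given below. One of the counterexamples refutes both statements without involving any variance estimator.

The proof in [15] invokes Edgeworth expansions without establishing them. The usual method expands the joint distribution of several sums and integrates over a curved region [3, 12]. For clusters it has been carried out under a multivariate Cramér condition [8], or with uniformly bounded densities and moments of all orders [10]. These conditions may fail here, since the means of the populations may have a lattice distribution. The results under weaker conditions in [5, 11] concern a fixed distribution.

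Our proof uses no multivariate expansion. Averaging within a population gives one inequality for the characteristic function of its sample mean. When $\alpha<1/2$, resampling and studentizing are both too small to destroy this inequality, so a single expansion serves for the sample and for the bootstrap. Apart from the strong law of large numbers, we use only the classical inequalities of Berry-Esseen, Esseen, Doob, Hoeffding and Bernstein.

Several of the ideas are borrowed. The transfer to the bootstrap through the empirical characteristic function and the lattice obstruction go back to Singh [16]. Weak Cramér conditions are studied in [1, 17], and observation noise replaces Cramér's condition in [18]. Replacing a square root by its tangent is standard for self-normalized sums [13], and the different scales of their linear and quadratic parts are exploited in [19]. Splitting the sample, and bounding a nonlinear remainder by a concentration inequality, are familiar from Berry-Esseen bounds [6, 7].

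## 2. Empirical means of the sampled populations

Let $F_1,F_2,\ldots$ be independent and identically distributed random distribution functions. Given them, the variables $X_{ki}$, $k,i\ge1$, are independent and $X_{ki}$ has distribution $F_k$, with mean $\mu_k$ and variance $V_k$. With $X=X_{11}$, let
$$\mu=EX,\qquad \gamma=Var\,\mu_1>0,\qquad \sigma^2=EV_1 .$$
At stage $K$ we observe $X_{ki}$, $i\le n_k$, $k\le K$, and almost sure statements refer to this single infinite array. The sizes $n_k=n_k(K)$ are not random. They are of order $K^\alpha$, in the sense that
$$c_-K^\alpha\le n_k\le c_+K^\alpha,\qquad 0<\alpha<1/2,$$
with fixed positive $c_-$ and $c_+$. We write
$$N=\sum_k n_k,\quad w_k=\frac{n_k}N,\quad n^*=\sum_k w_k^2,\quad r_K=K^{-1/2-\alpha},\quad \eta_K=K^{-1/2}\log^2K .$$
Thus $w_k$ and $n^*$ are of exact order $K^{-1}$, $\eta_K=o(K^{-\alpha})$ and $\eta_K^2=o(r_K)$. The letters $c,C$ denote positive constants which may change from line to line. In all proofs we take $\mu=0$ and $K$ large.

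Let $\widehat\mu_k$ and $\widehat V_k$ be the mean and the unbiased variance of the $k$-th sub-sample, and let
$$\widehat\mu_N=\sum_k w_k\widehat\mu_k,\qquad \widehat m_j=\sum_k w_k(\widehat\mu_k-\widehat\mu_N)^j,\qquad \widehat\sigma^2=\sum_k w_k\widehat V_k .$$
The variance of $\widehat\mu_N$ is $S_N^2=n^*\gamma+\sigma^2/N$. The estimator of $\gamma$ printed in [15, (5)] is of order $K$. We replace it by the analysis of variance estimator $\widehat\gamma=\{\widehat m_2-(K-1)\widehat\sigma^2/N\}/(1-n^*)$, which gives
$$\widehat S_N^2=n^*\widehat\gamma+\frac{\widehat\sigma^2}N=\frac{n^*}{1-n^*}(\widehat m_2-d\,\widehat\sigma^2),\qquad d=\frac KN-\frac1{Nn^*}. \tag{1}$$
For equal sizes $d=0$, and (1) is the usual estimator [15, (9)]. An unweighted correction is examined in Section 4.

We say that an array $(Y_k)_{k\le K}$ satisfies condition (S) if, for every $M>1$, there is $c>0$ such that for all large $K$
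$$|Ee^{itY_k}|\le 1-c|t|K^{-\alpha},\qquad k\le K,\quad M^{-1}\le|t|\le MK^\alpha. \tag{S}$$
The condition is preserved if the characteristic functions are changed by $|t|\,o(K^{-\alpha})$, uniformly on each of these ranges.

**Proposition 2.1** *If $EX^2<\infty$ and the $F_k$ are continuous, the means $\widehat\mu_k$ satisfy (S).*

*Proof.* Let $\psi$ be the random characteristic function of $F_1$. Since $F_1$ is continuous, $|\psi(s)|<1$ for $s\ne0$, and $(1-|\psi(s)|)/s^2\to V_1/2>0$ as $s\to0$. The infimum of this ratio over $0<|s|\le M/c_-$ is therefore a.s. positive, and it exceeds some constant $b>0$ with probability at least $1/2$. On the range in (S),
$$|Ee^{it\widehat\mu_k}|\le E|\psi(t/n_k)|^{n_k}\le\tfrac12+\tfrac12e^{-bt^2/n_k}\le\tfrac12+\tfrac12e^{-bu/(Mc_+)},$$
where $u=|t|K^{-\alpha}\le M$. By convexity, the last expression is at most $1-cu$ on $[0,M]$. ∎

**Proposition 2.2** *For each $K$, let $\mathcal G_K$ be a set of $O(K^2)$ real Borel functions with $|g(y)|\le1+|y|^3$, and let*
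$$\Gamma_K=\max_{g\in\mathcal G_K}\Big|\sum_k w_k\{g(\widehat\mu_k)-Eg(\widehat\mu_k)\}\Big| .$$
*If $E|X|^3<\infty$, then $\Gamma_K\to0$ a.s. If $EX^6<\infty$, then $\Gamma_K=O(\eta_K)$ and $\sum_k w_k\widehat\mu_k^6=O(1)$ a.s.*

*Proof.* The variables $H_k=1+\sup_n|n^{-1}\sum_{i\le n}X_{ki}|^3$ are i.i.d., do not depend on $K$, and dominate $|g(\widehat\mu_k)|$. The successive means of an exchangeable sequence form a reverse martingale. Doob's inequality thus gives $EH_1<\infty$ in the first case and $EH_1^2<\infty$ in the second. Split $g(\widehat\mu_k)$ according to whether $H_k\le b$ or $H_k>b$.

In the first case, fix $b$. The centered sums of the bounded parts tend to zero a.s., uniformly over $\mathcal G_K$, by Hoeffding's inequality and the Borel-Cantelli lemma. The strong law for the other parts gives $\limsup\Gamma_K\le CE(H_11_{\{H_1>b\}})$, and we let $b\to\infty$.

In the second case, take $b=K^{1/2}$. Almost surely $\max_{k\le K}H_k\le b$ for large $K$, and the truncation changes each expectation by at most $K^{-1/2}EH_1^2$. The weighted truncated terms are bounded by $CK^{-1/2}$ and their variances sum to $O(K^{-1})$. By Bernstein's inequality, their centered sum exceeds $\eta_K$ in modulus with probability at most $2\exp(-c\log^2K)$. This is summable over $g$ and $K$. Finally $\sum_k w_k\widehat\mu_k^6\le CK^{-1}\sum_kH_k^2=O(1)$. ∎

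## 3. Bootstrap approximation

### 3.1. Weighted sampling of the populations

Probabilities and expectations given the data are denoted by $P_*$ and $E_*$. As in [15], the variables $\widehat\mu_1^*,\ldots,\widehat\mu_K^*$ are drawn independently from $\sum_l w_l\delta_{\widehat\mu_l}$, and $\widehat\mu_N^*=\sum_k w_k\widehat\mu_k^*$. The bootstrap variance of $\widehat\mu_N^*$ and its unbiased estimator are
$$S_*^2=n^*\widehat m_2,\qquad \widehat S_N^{*2}=\frac{n^*}{1-n^*}\sum_k w_k(\widehat\mu_k^*-\widehat\mu_N^*)^2 .$$
The second formula corrects the constant factor printed in [15], which is negative. The errors for the normalized and studentized means are
$$\begin{aligned}
\Delta_K&=\sup_x\big|P\{S_N^{-1}(\widehat\mu_N-\mu)\le x\}-P_*\{S_*^{-1}(\widehat\mu_N^*-\widehat\mu_N)\le x\}\big|,\\
\Delta_K^s&=\sup_x\big|P\{\widehat S_N^{-1}(\widehat\mu_N-\mu)\le x\}-P_*\{\widehat S_N^{*-1}(\widehat\mu_N^*-\widehat\mu_N)\le x\}\big|.
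\end{aligned}$$
A ratio is set to zero if its variance estimator is not positive. In $\Delta_K$, [15] writes $\widehat S_N$ for $S_*$ and treats it as the bootstrap standard deviation. For equal sizes their ratio is $1+O(K^{-1})$, and our results hold with either choice. For unequal sizes $S_*$ is needed, see Section 4.

Let $C_0$ be the Berry-Esseen constant: if the $\xi_k$ are independent and centered with $\sum E\xi_k^2=1$, then $\sup_x|P(\sum\xi_k\le x)-\Phi(x)|\le C_0\sum E|\xi_k|^3$. Let $\ell_K=(n^*)^{-3/2}\sum_k w_k^3$ and $\lambda=\limsup K^{1/2}\ell_K$. Then $\lambda\le c_+/c_-$, and $\lambda=1$ for equal sizes.

**Proposition 3.1** *If $E|X|^3<\infty$, then a.s.*
$$\limsup_{K\to\infty}K^{1/2}\Delta_K\le\frac{2C_0\lambda\,E|X-\mu|^3}{\gamma^{3/2}} .$$

*Proof.* We have $E|\widehat\mu_k|^3\le E|X|^3$ and $S_N^2\ge n^*\gamma$. The distances from $\Phi$ of the two distribution functions are therefore at most
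$$C_0\ell_K\gamma^{-3/2}E|X|^3\qquad\text{and}\qquad C_0\ell_K\widehat m_2^{-3/2}\sum_k w_k|\widehat\mu_k-\widehat\mu_N|^3 .$$
Proposition 2.2, for the functions $y$, $y^2$ and $|y|^3$, gives $\widehat\mu_N\to0$, $\liminf\widehat m_2\ge\gamma$ and $\limsup\sum_k w_k|\widehat\mu_k-\widehat\mu_N|^3\le E|X|^3$ a.s. Add the two bounds. ∎

### 3.2. Expansion of a studentized sum

For each $K$, let $(Y_k,U_k)$, $k\le K$, be independent centered pairs, and let $v_k$ be constants with $\max_k|v_k|=O(K^{-1})$. Put $S^2=\sum_k w_k^2EY_k^2$ and
$$A=\frac1S\sum_k w_kY_k,\quad B=\frac1K\sum_kU_k,\quad D=\sum_k v_kY_k,\quad R=(1+B-D^2)_+^{1/2}.$$

**Proposition 3.2** *Suppose that $EY_k^2\ge c$ and $EY_k^4+E|U_k|^3\le C$, and that the $Y_k$ satisfy (S). Let $\kappa=EA^3$ and $\rho=E(AB)$. Then $P(R=0)=O(K^{-1})$ and, uniformly in $x$,*
$$P(A\le xR)=\Phi(x)+\Big\{\frac\kappa6(1-x^2)+\frac\rho2x^2\Big\}\phi(x)+o(r_K). \tag{2}$$

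*Proof.* The first claim follows from Markov's inequality, since $EB^2+ED^2=O(K^{-1})$. Both $\kappa$ and $\rho$ are $O(K^{-1/2})$ and the left side of (2) is monotone, so it suffices to consider $|x|\le\log K$. All estimates below are uniform in these $x$. Replacing $R$ by $1+B/2$ turns the event into $\{L\le x\}$, where
$$L=A-\frac x2B=\sum_k\xi_k,\qquad \xi_k=\frac{w_k}S(Y_k-\theta_kU_k),\qquad \theta_k=\frac{xS}{2Kw_k}.$$
Here $w_k/S$ is of exact order $K^{-1/2}$ and $\theta_k=O(K^{-1/2}\log K)=o(K^{-\alpha})$. Subtracting $\theta_kU_k$ changes a characteristic function by at most $|t\theta_k|E|U_k|$. Hence the variables $Y_k-\theta_kU_k$ satisfy (S).

*The linear statistic.* Let $J$ be $\{1,\ldots,K\}$ or one of its halves $J_1=\{k\le K/2\}$ and $J_2=\{k>K/2\}$. The sum $L_J=\sum_{k\in J}\xi_k$ has a variance $s^2$ of exact order $1$ and a third moment $\nu=O(K^{-1/2})$. Let $f$ be its characteristic function, and let $g(t)=e^{-s^2t^2/2}\{1+\nu(it)^3/6\}$, the Fourier-Stieltjes transform of
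$$G(y)=\Phi(y/s)+\frac{\nu}{6s^3}(1-y^2/s^2)\phi(y/s).$$
Esseen's smoothing inequality [9, XVI.3] states that, for every $T>0$,
$$\sup_y|P(L_J\le y)-G(y)|\le\frac1\pi\int_{-T}^T\frac{|f(t)-g(t)|}{|t|}\,dt+\frac{24\sup|G'|}{\pi T}. \tag{3}$$

The cubic Taylor polynomial of $e^{iu}$ has an error at most $\min(|u|^3,u^4)$, and $\min(|u+v|^3,|u+v|^4)\le16(u^4+|v|^3)$. Taking for $u$ and $v$ the two terms of $t\xi_k$, we get
$$Ee^{it\xi_k}=1-\tfrac12t^2E\xi_k^2+\tfrac16(it)^3E\xi_k^3+O\{K^{-2}(|t|^3+t^4)\}.$$
Also $|Ee^{it\xi_k}-1|\le Ct^2/K$. For a small fixed $\varepsilon$ and $|t|\le\varepsilon K^{1/2}$, we may therefore add logarithms and obtain $f(t)=\exp(-s^2t^2/2+z)$, with
$$z=\tfrac16\nu(it)^3+O\{K^{-1}(|t|^3+t^4)\},\qquad |z|\le CK^{-1/2}|t|^3\le s^2t^2/4 .$$
Since $|e^z-1-z|\le|z|^2e^{|z|}$, on this range
$$|f(t)-g(t)|\le CK^{-1}(|t|^3+t^6)e^{-s^2t^2/4}.$$
For $\varepsilon K^{1/2}\le|t|\le M/r_K$, condition (S) gives $|f(t)|\le\exp(-cK^{1-\alpha})$, and $g$ obeys the same bound. With $T=M/r_K$, the right side of (3) is thus at most $O(K^{-1})+Cr_K/M$, where $C$ does not depend on $M$. As $M$ is arbitrary,
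$$\sup_y|P(L_J\le y)-G(y)|=o(r_K). \tag{4}$$
In particular, uniformly in $a$ and $h\ge0$,
$$P(|L_J-a|\le h)\le Ch+o(r_K). \tag{5}$$

For the whole sum, $s^2=1-x\rho+O(x^2/K)$ and $\nu=\kappa+O(K^{-1}\log K)$. Hence $x/s=x+\rho x^2/2+O(\eta_K^2)$. By (4) at $y=x$ and Taylor's formula, $P(L\le x)$ equals the right side of (2).

*The remainder.* For every real $y$,
$$|(1+y)_+^{1/2}-1-y/2|\le\tfrac12\min(y^2,|y|),$$
because the left side equals $\frac12\{(1+y)^{1/2}-1\}^2$ for $y\ge-1$ and $|1+y/2|$ otherwise. Taking $y=B-D^2$, and separating the cases $D^2\le|B|$ and $D^2>|B|$, we find $|R-1-B/2|\le2(B^2+D^2)$.

Let $B_j$ and $D_j$ be the parts of $B$ and $D$ indexed by $J_j$, and let $Q_j=B_j^2+D_j^2$. Since $B^2+D^2\le4\max(Q_1,Q_2)$, the events $\{A\le xR\}$ and $\{L\le x\}$ can differ only if
$$|L-x|\le8|x|Q_j\qquad\text{for } j=1\text{ or }j=2 .$$
Condition on the pairs indexed by $J_j$, which fixes $Q_j$, and apply (5) to the other half of $L$. Each of these two events has probability at most $C|x|EQ_j+o(r_K)$. This is $o(r_K)$, since $EQ_j=O(K^{-1})$. ∎

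### 3.3. Second order accuracy

**Proposition 3.3** *If $EX^6<\infty$ and the $F_k$ are continuous, then a.s.*
$$\Delta_K+\Delta_K^s=O(K^{-1/2-\alpha}).$$
*If moreover $\max_kn_k/\min_kn_k\to1$, then $K^{1/2+\alpha}(\Delta_K+\Delta_K^s)\to0$ a.s.*

*Proof.* For the sample, take $Y_k=\widehat\mu_k$ and $W_k=Y_k^2-d\widehat V_k$, so that $S=S_N$. For the bootstrap, work under $P_*$ and take $Y_k=\widehat\mu_k^*-\widehat\mu_N$ and $W_k=Y_k^2$, so that $S=S_*$. In both cases $n^*\sum_k w_kEW_k=S^2$. With
$$U_k=Kn^*S^{-2}w_k(W_k-EW_k),\qquad v_k=(n^*)^{1/2}S^{-1}w_k,$$
the variance estimator, $\widehat S_N^2$ or $\widehat S_N^{*2}$, equals $S^2(1+B-D^2)/(1-n^*)$. The factor $1-n^*$ rescales $x$ in (2) by $1+O(K^{-1})$, which changes the expansion by $O(K^{-1})$ uniformly. The normalized statistics correspond to $U_k=v_k=0$.

For the sample, the hypotheses of Proposition 3.2 follow from Proposition 2.1 and the bounds $E\widehat\mu_k^2\ge\gamma$, $E\widehat\mu_k^6\le EX^6$ and $E\widehat V_k^3\le8EX^6$. For the bootstrap, Proposition 2.2 gives a.s. $\widehat\mu_N=O(\eta_K)$, $E_*Y_k^6=O(1)$ and
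$$\widehat m_j=\sum_l w_lE\widehat\mu_l^j+O(\eta_K),\qquad j=2,3. \tag{6}$$
Apply it also to $\cos ty$ and $\sin ty$, for $t$ on a grid of mesh $K^{-1}$ in $[-K,K]$. The derivatives in $t$ of the characteristic functions are $O(1)$, so a.s.
$$\sup_{|t|\le K}\Big|E_*e^{it\widehat\mu_k^*}-\sum_l w_lEe^{it\widehat\mu_l}\Big|=O(\eta_K)=o(K^{-\alpha}).$$
Thus the bootstrap variables satisfy (S) a.s.

It remains to compare the coefficients in (2), which are
$$\begin{aligned}
\kappa&=S_N^{-3}\sum_k w_k^3E\widehat\mu_k^3,&\qquad \rho&=n^*S_N^{-3}\sum_k w_k^2E(\widehat\mu_k^3-d\,\widehat\mu_k\widehat V_k),\\
\kappa_*&=S_*^{-3}\sum_k w_k^3\,\widehat m_3,& \rho_*&=n^*S_*^{-3}\sum_k w_k^2\,\widehat m_3 .
\end{aligned} \tag{7}$$
With $\beta=E\mu_1^3$ and $\tau=E(\mu_1V_1)$, conditioning on $F_k$ gives
$$E\widehat\mu_k^2=\gamma+\frac{\sigma^2}{n_k},\qquad E\widehat\mu_k^3=\beta+\frac{3\tau}{n_k}+O(K^{-2\alpha}). \tag{8}$$
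Let $\omega_K=\max_{k,l}|n_k^{-1}-n_l^{-1}|$. The number $d$ is the difference of the averages of the $n_k^{-1}$ with weights $w_k$ and $w_k^2/n^*$, so $|d|\le\omega_K$. By (6) and (8), the differences $\widehat m_j-E\widehat\mu_k^j$ are $O(\omega_K)+o(K^{-\alpha})$ uniformly in $k$, and so is $S_*^2/S_N^2-1$. Therefore
$$|\kappa-\kappa_*|+|\rho-\rho_*|=O(K^{-1/2}\omega_K)+o(r_K).$$
Finally $\omega_K=O(K^{-\alpha})$, and $\omega_K=o(K^{-\alpha})$ under the additional hypothesis. ∎

### 3.4. Optimality of the rates

**Proposition 3.4** *For every $0<\alpha<1/2$, each of the following holds a.s. in some model with $\gamma=1$ and moments of all orders.*

*(a) The sizes are equal and $\limsup K^{1/2}\Delta_K\ge1/8$.*

*(b) The $F_k$ are Gaussian and*
$$K^{1/2+\alpha}\{P_*(\widehat\mu_N^*\le\widehat\mu_N)-P(\widehat\mu_N\le\mu)\}\longrightarrow\frac1{10\sqrt{5\pi}} .$$

*(c) The sizes are equal, the $F_k$ are continuous and $\limsup K^{1/2+\alpha}(\log K)\Delta_K^s>0$.*

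The probabilities in (b) are the values at $x=0$ of the two distribution functions, whichever positive denominators are used. Thus (b) alone refutes both parts of [15, Proposition 3.5]. By (a) and (c), restricting that proposition to equal sizes saves neither part.

*Proof.* (a) Let $X_{ki}=\mu_k$ be a fair sign, and let $K$ be odd. Then $P(\widehat\mu_N=0)=0$. If $j$ of the observed signs are positive, the number of positive bootstrap signs is binomial, with mean and mode $j$ and variance at most $K/4$. By Chebyshev's inequality, the at most $3K^{1/2}$ integers within $K^{1/2}$ of $j$ carry a mass at least $3/4$. Hence $P_*(\widehat\mu_N^*=\widehat\mu_N)\ge K^{-1/2}/4$. Almost surely $S_*>0$ for large $K$. One distribution function then has this jump at zero and the other has none, so $\Delta_K\ge K^{-1/2}/8$.

(b) With equal probabilities, let $F_k$ be Gaussian with mean $1$ and variance $3$, or with mean $-1$ and variance $1$. Then $\mu=\beta=0$ and $\gamma=\tau=1$. Take $n_k=\lceil K^\alpha\rceil$ for odd $k$ and $n_k=2\lceil K^\alpha\rceil$ for even $k$. By (6)-(8), a.s.
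$$\kappa\sim3\Big(\sum_kn_k^2\Big)^{-1/2}\sim3\sqrt{2/5}\;r_K,\qquad \frac{\kappa_*}\kappa\sim\frac{K\sum_kn_k^3}{N\sum_kn_k^2}\longrightarrow\frac65 .$$
By (2) at $x=0$, the difference of the probabilities is $(\kappa_*-\kappa)/(6\sqrt{2\pi})+o(r_K)$, which gives the limit.

(c) Let all $n_k$ equal the least odd integer not below $K^\alpha$. Starting from $h_0=1$, choose recursively an odd $K_j$ with $\log K_j\ge1/h_j$, and set $h_{j+1}=h_j/\{40N(K_j)\}$. With independent fair signs $\epsilon_k$ and $\epsilon_{kij}$, put
$$X_{ki}=\epsilon_k+\sum_{j\ge1}h_j\epsilon_{kij}.$$
Then $|X|\le2$. The law $F_k$ of $X_{ki}$ given $\epsilon_k$ is continuous, since distinct sequences of signs have distinct sums.

Let $K=K_j$. Each observation is within $h_j/(20N)$ of an odd multiple of $h_j$, and $N$ is odd. Therefore $Z=N\widehat\mu_N/h_j$ is within $1/20$ of an odd integer, whereas $Z^*=N(\widehat\mu_N^*-\widehat\mu_N)/h_j$ is within $1/10$ of an even integer.

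Let $u=h_j/(NS_N)\sim h_jr_K$ and fix $b\in(\alpha,1/2)$. Since $uK^b\to0$ and $uK^{b+1/2}\to\infty$, the Berry-Esseen bound gives $P(|Z|\le K^b)\ge cuK^b$. Some odd integer $z$ with $|z|\le K^b+1$ therefore satisfies $P(|Z-z|\le1/20)\ge cu$.

The studentized statistics, divided by $u$, are $ZS_N/\widehat S_N$ and $Z^*S_N/\widehat S_N^*$. By Hoeffding's inequality and (6), the two ratios of standard deviations are $1+O(\eta_K)$ outside events of probability $O(K^{-2})$, under $P$ and a.s. under $P_*$ respectively. As $K^b\eta_K\to0$, the interval $[u(z-\frac12),u(z+\frac12)]$ has probability at least $cu-O(K^{-2})$ for the studentized mean, and $O(K^{-2})$ for its bootstrap version. Hence $\Delta_K^s\ge cr_K/\log K$ for $K=K_j$ and $j$ large. ∎

## 4. Discussion

The exponent $1/2+2\alpha$ in [15] comes from the inequality
$$E\Big|\sum_{i\le n_k}(X_{ki}-\mu)\Big|^3\le4n_kE|X-\mu|^3 .$$
The observations of one population share the random mean $\mu_k$, so by Jensen's inequality the left side is at least $n_k^3\gamma^{3/2}$. The missing factor $n_k^2$ is the claimed gain $K^{2\alpha}$. The gain $K^\alpha$ in Proposition 3.3 has another origin: an average of $n_k$ non-lattice observations is smooth up to frequencies of order $n_k$. It agrees with the remainder $o(K^{-1/2-\alpha})$ written, without proof, in an intermediate expansion of [15].

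For unequal sizes, the accuracy depends on the choice of the denominators. First, (1) gives
$$\widehat S_N^2/S_*^2=(1-d\,\widehat\sigma^2/\widehat m_2)/(1-n^*).$$
In example (b), $d\sim K^{-\alpha}/15$ and $\widehat\sigma^2/\widehat m_2\to2$ in probability. Dividing the bootstrap mean by $\widehat S_N$ instead of $S_*$ then causes an error of order $K^{-\alpha}$, larger even than the bound of Proposition 3.1.

Second, [15, (5)] may be corrected without weights, as
$$\widehat\gamma'=\frac1{K-1}\sum_k\Big(\widehat\mu_k-\frac1K\sum_l\widehat\mu_l\Big)^2-\frac1K\sum_k\frac{\widehat V_k}{n_k},$$
which equals $\widehat\gamma$ for equal sizes. With $\mu=0$, the resulting unbiased estimator of $S_N^2$ is
$$\sum_k\Big\{\frac{n^*\widehat\mu_k^2}{K-1}+\Big(\frac{w_k}N-\frac{n^*}{Kn_k}\Big)\widehat V_k\Big\}-\frac{n^*}{K(K-1)}\Big(\sum_k\widehat\mu_k\Big)^2 .$$
It has the form $S_N^2(1+B-D^2)$ up to a constant factor $1+O(K^{-1})$. Under the hypotheses of Proposition 3.3, the expansion (2) therefore holds with $\rho=n^*K^{-1}S_N^{-3}\beta+O(r_K)$, while $\rho_*=(n^*)^2S_N^{-3}\beta+O(r_K)$. The studentized error is then $O(K^{-1/2})$, and it has exactly this order if $\beta\ne0$ and $\liminf Kn^*>1$. This is the reason for using the weighted estimator (1).
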